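# Must Sensitive Functions Be Sharp for Transformers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hahn and Rofin (2024) proved that transformer encoders with bounded parameters can fit functions of linear average sensitivity only in sharp minima. They suggested that this is a general law of bounded-depth differentiable computation, and left decoders open. We show that the law fails for decoders whose attention logits are scaled with the input length. A decoder with layer norm, without padding or scratchpad, computes the parity of all but the last $n^{0.6}$ of its $n$ input bits on all but a vanishing fraction of inputs. So does every decoder in a ball around it, of radius independent of $n$. In contrast, we prove that the parity of *all* $n$ bits is sharp under every scaling of the logits. Thus, for decoders, sharpness depends on where the sensitive bits are located.

## 1 Introduction

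Transformers can represent PARITY but rarely learn it (Bhattamishra et al., 2020; Chiang and Cholak, 2022). Hahn and Rofin (2024) explained this through the loss landscape: when a transformer's output depends on a constant fraction of its input bits, tiny changes to the weights change the function it computes. They speculated that the cause is a "fundamental limitation of parallelized differentiable computing with bounded depth". They also asked whether causal masking changes the picture.

The speculation is plausible. One bit moves an average over $n$ positions by about $1/n$, whereas a weight perturbation moves it by a constant. Scaling up the attention logits does not obviously help, because it magnifies the perturbation along with the signal.

We show that the speculation is nevertheless false. With a causal mask and polynomially scaled logits, average sensitivity $n-o(n)$ is attained in a minimum whose flatness does not deteriorate with $n$ (Theorem 2). We then show that PARITY itself remains sharp, whatever the scaling (Theorem 4). The obstacle lies in the last few bits of the input.

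**Existing theory leaves the question open.** The known sharpness bound is the following, in the notation of Section 3.

**Fact 1** (Hahn and Rofin, 2024, Theorem 6). *Let $T_\theta$ be an encoder of depth $L$ and width $d>12L$, with outputs in $[-1,1]$. Then*
$$\lim_{\rho\to0}\liminf_{n\to\infty}L_{\rho,n}(T_\theta)\ \ge\ \liminf_{n\to\infty}\frac{as_n(T_\theta)}{2n}-Le^{-\Omega(d)}.\tag{1}$$

Its proof needs the logits above the first layer to stay bounded as $n$ grows. Kövér et al. (2026) show that encoders computing PARITY form a null set, again with bounded logits. Neither result covers length-dependent scaling in all layers, a standard device in expressivity theory (Chiang and Cholak, 2022; Yang et al., 2024).

On the constructive side, the transformers for PARITY of Chiang and Cholak (2022) and Kozachinskiy et al. (2026) use precisely chosen weights. Lintilhac and Shaikh (2026) bound the sharpness of a construction for sparse functions of bounded degree. Simulations of circuits with polynomial padding (Merrill and Sabharwal, 2025; London and Kanade, 2025) do not bear on (1), since superlinear padding makes sensitivity sublinear in the sequence length.

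## 2 Model of Transformers

We take the architecture of Hahn and Rofin (2024) and add a causal mask and logit scales. On input $x\in\{\pm1\}^n$, the initial states are $y_i^{(0)}=e(x_i)+p_i\in\mathbb R^d$, with $d\ge2$. In layer $k=1,\dots,L$, head $h=1,\dots,H$ at position $i$ gives each position $j\le i$ the weight
$$\hat a^{(k,h)}_{ij}\ \propto\ \exp\!\Big(\beta_k\,(K_{k,h}y_j^{(k-1)})^TQ_{k,h}y_i^{(k-1)}\Big).$$
The new state is
$$y_i^{(k)}=\mathrm{LN}\Big(f_k^{MLP}\Big(y_i^{(k-1)}+\sum_h\sum_{j\le i}\hat a_{ij}^{(k,h)}V_{k,h}y_j^{(k-1)}\Big)\Big).$$
Here $f_k^{MLP}$ has one hidden ReLU layer, biases, and a skip connection. Layer norm is $\mathrm{LN}(y)=(y-\mathrm{mean}(y))/\sqrt{\mathrm{var}(y)+\epsilon}$ for a fixed $\epsilon\ge0$. The output is $T_\theta(x)=v_{out}^Ty_n^{(L)}$. We call this model a **decoder**.

The vector $\theta$ contains all matrices, biases and token embeddings, together with $v_{out}$. It does not depend on $n$. As in Fact 1, the positional encodings are not part of $\theta$. They may depend on $n$, but are uniformly bounded.

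The **scales** $\beta_k=\beta_k(n)\ge1$ are hyperparameters. They multiply the perturbed logits, so a perturbation of fixed size remains a fixed *relative* error in $K$ and $Q$. This differs from flattening a minimum by inflating its weights (Dinh et al., 2017).

## 3 Sensitivity and Sharpness

Let $x^{\oplus i}$ be $x$ with bit $i$ flipped, and let $x$ be uniform. Average sensitivity and average direction sharpness are
$$as_n(f)=\frac14\sum_{i=1}^n\mathbb E_x\big(f(x)-f(x^{\oplus i})\big)^2,\qquad L_{\rho,n}(T_\theta)=\mathbb E_x\,\mathbb E_{\|\Delta\|=\rho}\big(T_{\theta+\Delta}(x)-T_\theta(x)\big)^2 .$$

**Example Functions.** PARITY is $x_1\cdots x_n$ and has sensitivity $n$. The prefix parity $x_1\cdots x_m$ has sensitivity $m$. A Boolean function is *symmetric* if it depends only on the number of ones among its arguments. PARITY, MAJORITY and counting modulo any integer are symmetric.

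## 4 Sensitive Transformers Can Be Flat

**Theorem 2** (First Main Result). *For every $\epsilon\ge0$ and every sufficiently large $d$, there are a decoder $\theta$ of width $d$ and depth $145$, a radius $\rho_0>0$, and scales $\beta_k(n)\le n^{13}$ with the following properties.*

*(a) Let $n$ be sufficiently large, let $m=n-\lceil n^{0.6}\rceil$, and let $f:\{\pm1\}^m\to\{\pm1\}$ be symmetric. There are positional encodings of norm at most $1$ such that all but an $\exp(-\Omega(n^{0.01}))$ fraction of the inputs $x\in\{\pm1\}^n$ satisfy*
$$\big|T_{\theta+\Delta}(x)-f(x_1,\dots,x_m)\big|\le\frac{\|\Delta\|}{2\rho_0}\qquad\text{for all }\|\Delta\|\le\rho_0 .\tag{2}$$

*(b) The same holds, with other positional encodings, if the last $n-m$ tokens are fixed to $+1$. If these tokens are fixed and instead $n=7m$, then (2) can be achieved for every $x_1,\dots,x_m$.*

The proof is in Appendices A and B. Take $f$ to be the parity function in (a). Outputs are bounded, so the exceptional inputs contribute $o(1)$ to both sensitivity and sharpness. Hence
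$$\lim_{n\to\infty}\frac{as_n(T_\theta)}n=1,\qquad\lim_{\rho\to0}\limsup_{n\to\infty}L_{\rho,n}(T_\theta)=0 .$$
The decoder has outputs in $[-1,1]$, and $d$ can be arbitrarily large compared with $L$. So (1) fails for decoders with scaled logits, at asymptotically maximal sensitivity.

The proof rests on weight sharing. Two positions with the same state suffer exactly the same error from $\Delta$. The causal mask lets us nevertheless give them different information, by placing keys between them.

Three layers arrange that two such positions differ by about $n^{-12}$ if $f=1$, and essentially agree otherwise. Their common error is of constant size and unknown, so the difference cannot be amplified directly. We therefore spread the pair over a grid of trial offsets, magnify it, and keep the grid point that happens to cancel the error. Each round gains a factor of order $n^{1/4}$ with a sublinear grid. The gains of successive rounds multiply, while their costs in positions only add.

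For $\epsilon>0$, polynomial scales are necessary. This follows from a simple refinement of the Lipschitz argument of Hahn (2020), given in Appendix D.

**Lemma 3.** *If $\epsilon>0$ and all scales are at most $\beta$, then $as_n(T_\theta)=O(\beta^{L+d+1}\log n)$.*

## 5 PARITY Is Sharp at Every Scale

Theorem 2 ignores a short suffix. Our second result shows that this is unavoidable. It places no upper bound on the scales and assumes no relation between width and depth.

**Theorem 4** (Second Main Result). *Fix a decoder architecture with $\epsilon\ge0$, bounded positional encodings, and arbitrary scales $\beta_k(n)\ge1$.*

*(a) Let $\theta$ be a bounded random vector whose coordinates other than $v_{out}$ have a joint density. There is a constant $c$ such that, for every $\ell\ge3$,*
$$\limsup_{n\to\infty}\ \mathbb E_\theta\sum_{i>n-\ell}\mathbb E_x\big|T_\theta(x)-T_\theta(x^{\oplus i})\big|\ \le\ c\,(\log\ell)^c .\tag{3}$$

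*(b) Let $f_n:\{\pm1\}^n\to\{\pm1\}$ change sign whenever one of its last $\ell_n$ bits is flipped, where $\ell_n\to\infty$. If a fixed $\theta$ satisfies $\mathbb E_x(T_\theta-f_n)^2\to0$, then*
$$\liminf_{n\to\infty}L_{\rho,n}(T_\theta)\ge1\qquad\text{for every }\rho>0 .$$

*Both statements remain true if a bounded number of fixed tokens is appended to the input.*

The proof is in Appendix C. A layer with a small scale barely sees the last $\ell$ positions. A layer with a large scale treats them as hard attention would, apart from small effects near ties. Amplifying those effects requires a query in a narrow window. Theorem 2 provides one by using many later positions, but the last $\ell$ bits are seen by only $\ell$ queries. A convexity argument shows that a random perturbation makes all of them miss. What remains is unique hard attention, which has polylogarithmic sensitivity.

## 6 Implications

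**Sensitivity Does Not Determine Sharpness.** The parity of the first $n-\lceil n^{0.6}\rceil$ bits has a flat minimum. The parity of all $n$ bits has none, although the two sensitivities are asymptotically equal. The parity of the last $\lceil\log\log n\rceil$ bits has none either. The first example also shows that flatness does not force low Fourier degree.

**Random Initialization.** Draw $\theta$ from a distribution with positive density. In the architecture of Theorem 2, with probability bounded below independently of $n$, the sign of $T_\theta$ is the prefix parity on almost all inputs. The positional encodings are chosen before the weights, unlike the embeddings in the universality theorem of Liu et al. (2026).

On the other hand, the weights that compute PARITY with a fixed margin at all large lengths form a null set, under any scaling. Otherwise, the uniform distribution on a bounded positive-measure part of that set would violate (3).

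**Pause Tokens.** Appending uninformative tokens can improve language models (Goyal et al., 2024). Our theorems identify an effect of such tokens on the loss landscape. For PARITY, a bounded number of them leaves every solution sharp. A sublinear number permits a flat solution with vanishing error, and a linear number permits a flat solution that is correct on every input.

## 7 Discussion

Encoding a signal as the difference between two quantities with a common error is an old idea in analog circuit design. Our use of replication and voting goes back to von Neumann (1956). In a decoder, weight sharing makes the errors exactly common, and the mask allows a difference to be written and copied.

The mask also gives early tokens more routes to the output than late ones, as Barbero et al. (2024) observed. Theorems 2 and 4 turn this asymmetry into a dichotomy for flat minima.

## 8 Conclusion

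Bounded depth and differentiability do not force sensitive functions into sharp minima. Decoders can compute functions of nearly maximal sensitivity throughout a fixed ball of weights. PARITY stays sharp for them under every scaling, because too few positions follow its last bits.

## Limitations

Theorem 2 uses length-dependent positional encodings with polynomially fine structure, and these are not perturbed. Its radius is very small and its length threshold very large. We make no claim that training finds these minima.

Fact 1 itself is not contradicted, and it remains open whether (1) holds for *encoders* with arbitrary scales. For PARITY, we locate the required number of pause tokens only between $\omega(1)$ and $O(n^{0.6})$.

## References

- Barbero, F., et al. (2024). Transformers need glasses! Information over-squashing in language tasks. *NeurIPS*.
- Bhattamishra, S., Ahuja, K., and Goyal, N. (2020). On the ability and limitations of transformers to recognize formal languages. *EMNLP*.
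- Boppana, R. (1997). The average sensitivity of bounded-depth circuits. *Information Processing Letters* 63.
- Chiang, D., and Cholak, P. (2022). Overcoming a theoretical limitation of self-attention. *ACL*.
- Dinh, L., Pascanu, R., Bengio, S., and Bengio, Y. (2017). Sharp minima can generalize for deep nets. *ICML*.
- Goyal, S., et al. (2024). Think before you speak: Training language models with pause tokens. *ICLR*.
- Hahn, M. (2020). Theoretical limitations of self-attention in neural sequence models. *TACL* 8.
- Hahn, M., and Rofin, M. (2024). Why are sensitive functions hard for transformers? arXiv:2402.09963.
- Hao, Y., Angluin, D., and Frank, R. (2022). Formal language recognition by hard attention transformers. *TACL* 10.
- Kövér, B., Butoi, A., Svete, A., Hahn, M., and Cotterell, R. (2026). Understanding the parameter space geometry of transformers encoding Boolean functions. arXiv:2606.08768.
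- Kozachinskiy, A., Steifer, T., and Wałęga, P. (2026). Parity, sensitivity, and transformers. arXiv:2602.05896.
- Lintilhac, P., and Shaikh, S. (2026). A sharper picture of generalization in transformers. arXiv:2605.20988.
- Liu, J., Andoni, A., and Hsu, D. (2026). Fixed universal transformers. arXiv:2605.31423.
- London, C., and Kanade, V. (2025). Pause tokens strictly increase the expressivity of constant-depth transformers. arXiv:2505.21024.
- Merrill, W., and Sabharwal, A. (2025). Exact expressive power of transformers with padding. arXiv:2505.18948.
- von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*.
- Yang, A., Strobl, L., Chiang, D., and Angluin, D. (2024). Simulating hard attention using soft attention. arXiv preprint.

## A Accounting for Layer Norm and Perturbations

A **blueprint** is a decoder without layer norm on $\mathbb R^{d_0}$, with bounded positional encodings. We call its coordinates *registers* and its unscaled logits *scores*. Its states are bounded by a constant, whatever the attention weights. Regard $\mathbb R^{d_0}$ as a subspace of $\mathbb R^d$, and fix a ball containing all these states well inside it.

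A **$\tau$-distortion** of the blueprint keeps its positional encodings and scales, and makes three changes:

1. Token embeddings move by at most $\tau$.
2. The scores, the value maps and the two affine maps of each MLP become bi-affine or affine maps on $\mathbb R^d$, with coefficients within $\tau$ of the original ones.
3. Each layer is followed by a smooth map. On the ball, this map is within $\tau$ in $C^2$ of a fixed linear map that is the identity on $\mathbb R^{d_0}$.

**Lemma 5.** *Let $d\ge d_0+2$ and $\tau>0$. There are $\theta$ and $\rho_0>0$ such that every $T_{\theta+\Delta}$ with $\|\Delta\|\le\rho_0$ is a $\tau$-distortion of the blueprint, in fixed affine coordinates for each layer. The maps in item 3 do not depend on $\Delta$, and the actual positional encodings have norm at most $1$.*

*Proof.* Choose $\mathbf o\in\mathbb R^d$ with mean $0$ and variance $1$. Place the registers orthogonally to $\mathbf o$ and to the all-ones vector. Put $\kappa=(1+\epsilon)^{-1/2}$ and $\eta_k=\eta\kappa^k$, and use the coordinates $y^{(k)}=\kappa\mathbf o+\eta_k\xi^{(k)}$.

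Rescale the blueprint's matrices so that they act on the register part of $\xi$ as prescribed. Add $(1-\kappa)\mathbf o$ to each MLP output bias. In these coordinates, the layer norm of layer $k+1$ is
$$\xi\mapsto\frac{\mathrm{LN}(\mathbf o+\eta_k\xi)-\mathrm{LN}(\mathbf o)}{\kappa\eta_k}.$$
As $\eta\to0$, this converges in $C^2$ on the ball to $\kappa^{-1}D\,\mathrm{LN}(\mathbf o)$, which is the identity on the registers. Fix a sufficiently small $\eta$. The coefficients in items 1 and 2 are then continuous in $\Delta$, so a small $\rho_0$ suffices. ∎

**Conventions.** In Appendices A and B, $o(1)$ denotes a quantity that is arbitrarily small once $\tau$ is small and $n$ is large, uniformly in the distortion and the input. Constants in $O(\cdot)$ may depend on the blueprint.

*Negligible* means at most $\exp(-n^{\Omega(1)})$. Each layer has a polynomial Lipschitz constant, so negligible errors stay negligible, and we usually omit them.

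Two properties follow from the definition, by induction over layers and the chain rule.

- **(P1)** Every state is within $o(1)$ of the state that the blueprint produces *with the same attention weights*.
- **(P2)** Consider a position's new state as a function of its old state and of its heads' weighted averages of states. This function is continuous and piecewise smooth, with bounded second derivatives on each piece. Its derivative is within $o(1)$ of the blueprint's derivative for the same set of active ReLU units.

**Routing.** Registers that no layer writes to hold the constant $1$, indicators of the token, and a one-hot flag for the position's *class*. One position is the *sink*. It has $0$ in every register that attention copies.

We specify a head by a query class, a set of targets and a score. To the score we add
$$\Gamma\cdot\big(2\cdot[i\text{ is in the query class}]\cdot g_j+[j\text{ is the sink}]\big).$$
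Here $g_j$ is the flag of the target class. If targets must also carry a token $\sigma$, we subtract $[x_j\neq\sigma]$ from $g_j$. The constant $\Gamma$ is much larger than the range of the score.

All our scales are at least $n^{1/4}$. By (P1), up to negligible mass, members of the query class attend only to targets, and all other positions from the sink onward attend only to the sink. Unused heads have an empty query class.

Likewise, each ReLU unit serves specified classes and is switched off elsewhere by a large negative multiple of the other flags. Unused units have zero weights and bias $-1$.

In particular, two positions after the sink with the same token and positional encoding have the same state until their class first serves as a query class.

## B Proof of Theorem 2

### B.1 Layout

Put
$$\delta=n^{-1/2},\qquad G=n^{1/4},\qquad R=46,\qquad s_t=\tfrac\delta2\,(G/4)^{t-R}.$$
Thus $s_0=\Theta(n^{-12})$ and $s_R=\delta/2$. Also put
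$$u_0=\lfloor m/2-n^{0.55}\rfloor,\qquad J=\lceil3n^{0.55}\rceil,\qquad D=\lceil n^{0.02}\rceil,\qquad\mu=D/2 .$$
For $j=1,\dots,J$, let $h_j=u_0+j-\frac12$ and $q_j=2(J-j+1)$. Define $r_j$ recursively by
$$r_j\big(h_j+\mu(j-1)\big)=1+\mu\sum_{i<j}r_i .\tag{4}$$
Subtracting consecutive equations gives $r_j/r_{j+1}=1+1/(h_j+\mu j)$. Hence the $r_j$ decrease, and $\Omega(1/n)\le r_j\le2$. Moreover, $r_i/r_j-1=O(n^{-0.45})$ for $i<j$.

A *group* consists of $D$ consecutive positions with the same positional encoding. We build one *machine* for each sign $\sigma\in\{\pm1\}$. Each has its own heads and its own classes of samplers, readers, relays, grids and judges. Relays and grids have a separate class for each round. A position is *live* for machine $\sigma$ if its token is $\sigma$.

Part of each machine is replicated in $3b+1$ *copies*, where $b$ is a constant chosen in B.4. A position of copy $c$ stores $c$ and $c^2$ in two registers. Adding a large multiple of $2c_ic_j-c_j^2$ to a score confines attention to the query's own copy. The number of registers therefore does not depend on $b$.

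The working registers are $z$, $v$ and $v^+$. They start at $0$ unless stated otherwise. We write $e_z,e_v$ for the unit vectors of $z,v$. The positions are ordered as follows.

1. The $m$ prefix positions, then one *marker* with $z=n^{-5}$. All belong to the class *data*.
2. The sink, then two *anchors* with $v=1$ and $v=-1$.
3. For $j=1,\dots,J$, a *reference group* of class data with $z=n^{-5}r_j$. It is followed, for each machine, by a sampler group $S_{j,0}$, a reader group, a sampler group $S_{j,1}$, and another reader group. We call this step $j$.
4. Block I, described below.
5. One more reader group for each machine.
6. Block II, with the same positional encodings as block I.
7. One judge for each machine and copy, then unused positions, and finally the output position.

In machine $\sigma$, the samplers $S_{j,1}$ receive the *bonus* $z=s_0q_j(q_j+1)$ if $j<J$ and $f=1$ on prefixes with exactly $u_0+j-1$ tokens equal to $\sigma$. Every bonus lies between $\Omega(n^{-12})$ and $O(n^{-10})$.

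Each block starts with one relay group of round $0$ per machine, shared by its copies. Then come rounds $t=1,\dots,R+1$. For each machine and copy $c$, round $t$ contains a *grid*: one group with $z=w$ for every
$$w\in(\omega_{t,c}+\delta\mathbb Z)\cap[-1,1].$$
For $t\le R$, the grid is followed by a relay group of round $t$ and copy $c$. The offsets $\omega_{t,c}$ are chosen in B.4.

The suffix uses $O(D(J+1/\delta))=O(n^{0.57})$ positions, so it fits.

The layers of each machine are given in the table, where $i$ is the query and $j$ the key. After the first three layers, each round has a spread layer, a magnify layer and, for $t\le R$, a select layer. Targets other than anchors must be live.

| Layer | Queries | Targets | Score | Scale | Value map |
|---|---|---|---|---|---|
| 1 | samplers | data | $0$ | $n$ | $z\to z$ |
| 2 | readers | samplers | $z_j$ | $n^{13}$ | $z\to z$ |
| 3 | relay $0$ | readers | $z_j$ | $n^{9}$ | $z\to z$ |
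| spread $t$ | grid $t$ | relay $t-1$ | $0$ | $G$ | $z\to z$ |
| magnify $t$ | grid $t$ | anchors | $z_iv_j$ | $G$ (but $1/\delta$ for $t=R+1$) | $v\to v$ |
| select $t$ | relay $t$ | grid $t$ | $v_j-2v_j^+$ | $\delta^{-1}G^{-1/4}$ | $v\to z$ |

In magnify layer $t\le R$, one ReLU unit writes $v^+=\mathrm{ReLU}(v)$ on the grids of round $t$. The MLP of the last magnify layer and two further layers are specified in B.5. All other MLPs are unused. The depth is $3+3R+2+2=145$.

**Typical inputs.** Call $x$ *typical* if the following hold for both signs $\sigma$. Here $\mu_j$ is the number of tokens $\sigma$ in reference group $j$.

- (T1) The number of tokens $\sigma$ in the prefix is within $n^{0.55}$ of $m/2$.
- (T2) Every group contains $(1\pm n^{-0.005})\mu$ tokens $\sigma$.
- (T3) For every $j$, $\big|\sum_{i<j}(\mu_i-\mu)(r_i/r_j-1)\big|\le\frac14$.

The sum in (T3) consists of $O(n^{0.57})$ independent centered terms of size $O(n^{-0.45})$. By Hoeffding's inequality and a union bound, all but an $\exp(-\Omega(n^{0.01}))$ fraction of inputs are typical. From now on, $x$ is typical.

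### B.2 From the Count to a Difference

Take a group in block I and its counterpart in block II. Subtract the state of the live members of the first from that of the second. We say that the pair **carries** $s$ if the difference is $s(e_z+o(1))$. It is **silent** if the difference is negligible.

**Lemma 6.** *After layer 3, the round-0 relays of machine $\sigma$ carry $s_0$ if the marker has token $\sigma$ and $f(x_1,\dots,x_m)=1$. Otherwise they are silent.*

*Proof.* Let $\chi\in\{0,1\}$ indicate whether the marker is live. Let $u$ count the live positions among the prefix and the marker. Put
$$M_j=\sum_{i\le j}\mu_i,\qquad A_j=\frac{\chi+\sum_{i\le j}\mu_ir_i}{u+M_j}.$$
A direct computation gives
$$A_j-A_{j-1}=\frac{\mu_jr_j\,(u-h_j')}{(u+M_j)(u+M_{j-1})},\qquad h_j'=\frac{\chi+\sum_{i<j}\mu_i(r_i-r_j)}{r_j}.$$

If $\chi=1$, then (4) and (T3) give $|h_j'-h_j|\le\frac14$. So $A_j$ increases up to $j^*=u-u_0$ and decreases afterward. By (T1), $1\le j^*<J$.

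If $\chi=0$, then $h_j'=O(n^{0.12})$, whereas $u\ge n/3$. So $A_j$ increases up to $j^*=J$.

In both cases,
$$A_{j^*}-A_j=\Omega(n^{-3})\qquad\text{for all }j\ne j^*.\tag{5}$$
By construction, step $j^*$ has a bonus exactly when $\chi=1$ and $f=1$.

*Layer 1.* The live data states differ only in $z$, and only by $O(n^{-5})$. Their attention weights therefore agree up to a factor $1+O(n^{-4})$. By (P2) and Taylor's theorem, the live samplers of step $j$ have state
$$y_0+n^{-5}A_j\,y_1+O(n^{-9}),\tag{6}$$
where $y_0$ and $y_1=e_z+o(1)$ do not depend on $j$.

The groups $S_{j,0}$ and $S_{j,1}$ see the same targets. Without a bonus, their states agree. A bonus $a$ changes the attention average only by $O(n\cdot n^{-10}a)$, so their states then differ by $a(e_z+o(1))$.

*Layer 2.* By (5) and (6), the samplers of step $j^*$ beat all other samplers in score by $\Omega(n^{-8})$. If $S_{j^*,1}$ has a bonus, it beats $S_{j^*,0}$ by $\Omega(n^{-12})$. At scale $n^{13}$, both gaps are decisive.

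Hence the first reader group of step $j^*$ reads the state of $S_{j^*,0}$, and every later reader group reads the state of $S_{j^*,1}$. These later readers share one state. It exceeds the state of that first group by $a(e_z+o(1))$, where $a\ge0$ is the bonus of step $j^*$.

*Layer 3.* Readers of earlier steps have read averages of (6) over $j<j^*$. By (P2), their scores are lower by $\Omega(n^{-8})$, so they receive negligible weight at scale $n^9$. The remaining live readers have weights that agree up to a factor $\exp(O(n^9a))=1+o(1)$.

If $a=0$, these readers all have the same state, and the relays are silent.

Otherwise, normalize so that each of the later readers has weight $1$. Let $\alpha$ be the total weight of the first reader group of step $j^*$. Let $Z$ be the total weight seen from block I, and $\alpha'$ the weight of the extra reader group. By (T2), $\alpha$ and $\alpha'$ are $(1+o(1))\mu$, and $Z=(1+o(1))q_{j^*}\mu$. From block I to block II, the share of the first group falls by
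$$\frac\alpha Z-\frac\alpha{Z+\alpha'}=\frac{\alpha\alpha'}{Z(Z+\alpha')}=\frac{1+o(1)}{q_{j^*}(q_{j^*}+1)} .$$
Since $a=s_0q_{j^*}(q_{j^*}+1)$, property (P2) shows that the relays carry $s_0$. ∎

### B.3 Amplifying the Difference

Fix a machine, a copy and a round $t\le R$. We first examine block I.

In the spread layer, all live grid positions read the same relay state. Their resulting states lie on a smooth curve $Y(w)$ with $Y'(w)=e_z+o(1)$. The $z$ register of $Y(w)$ is $w+o(1)$, provided that the relay has $z=o(1)$. This holds in round $0$, and we verify below that it persists.

In the magnify layer, the weights on the two anchors differ by $\tanh(G\lambda(Y(w)))$. Here $\lambda$ is half the difference of their scores. It is an affine function whose coefficients are within $o(1)$ of those of the $z$ coordinate. Thus $\lambda(Y(w))$ has derivative $1+o(1)$ and vanishes at some $w=o(1)$.

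Let $\psi(w)$ be the score of the resulting state in the select layer. Consider the interval on which the hyperbolic tangent lies in $[-\frac12,\frac12]$. By (P2), the input of the ReLU unit increases strictly there. It vanishes at a single point $w_0$, where $v=o(1)$. On this interval,
$$\psi'(w)\ge0.7\,G\quad(w<w_0),\qquad\psi'(w)\le-0.7\,G\quad(w>w_0).\tag{7}$$
Outside it, (P1) gives $\psi\le\psi(w_0)-0.4$.

Since $G\delta\to0$, the best grid point is adjacent to $w_0$. The next relay attends to points with $v=o(1)$, and so it has $z=o(1)$.

Define the *idealized run* of block I by discarding the negligible routing errors and letting each select layer read only the best grid point. Call a copy **good** if, in every round $t\le R$ of this run, the best grid point beats all others in score by at least $\delta\sqrt G$. At scale $\delta^{-1}G^{-1/4}$, this is a logit gap of $G^{1/4}$. So in a good copy, the actual and idealized runs agree up to negligible error.

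**Lemma 7.** *In a good copy, let $1\le t\le R$. If the relays of round $t-1$ carry $s_{t-1}$, then those of round $t$ carry $s_t$. If the former are silent, so are the latter.*

*Proof.* Suppose that they carry $s_{t-1}$.

In the spread layer, block II sees both relay groups. Each receives weight $\frac12+o(1)$, by (T2) and because $Gs_{t-1}=o(1)$. By (P2), each pair of corresponding grid groups then carries $s_{t-1}/2$.

After the magnify layer, corresponding states differ by $O(Gs_{t-1})=O(\delta)$. At the best grid point, the derivative of $\tanh$ is $1+o(1)$. So the difference in the $v$ register there is $(1+o(1))Gs_{t-1}/2$.

In the select layer, corresponding scores differ by $O(\delta)$. This is much smaller than $\delta\sqrt G$, so the relay of block II attends only to the two groups at the best grid point. Their logits differ by $O(G^{-1/4})$, so each receives weight $\frac12+o(1)$. The relay of block I attends only to the first of them. As the value map copies $v$ to $z$, the new relays carry $Gs_{t-1}/4=s_t$.

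In the silent case, corresponding grid states agree up to negligible error. Both relays then read the state at the same best grid point, so they are silent. ∎

### B.4 Most Copies Are Good under Every Perturbation

**Lemma 8.** *There is a constant $b$, depending only on $d$, with the following property. For all large $n$, the offsets can be chosen so that, for every $\|\Delta\|\le\rho_0$ and every typical $x$, each machine has fewer than $b$ copies that are not good.*

*Proof.* Apart from the copy labels and the offsets, the idealized run is determined by an *environment*, which consists of:

- the token embeddings and the state of the round-0 relays in block I;
- for each layer, the coefficients of the two working heads, the one working ReLU unit and the output bias;
- for each layer, the states of the sink and the anchors, and the sum of the vectors that the unused heads read from the sink.

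This is a vector in $\mathbb R^B$, where $B$ depends on $d$ but not on the number of copies or heads. By (P1), it lies in an $o(1)$ neighborhood of one of finitely many vectors, determined by the tokens of the sink and the anchors. The analysis leading to (7) holds throughout these neighborhoods. Put $b=105B$.

Choose the offsets independently and uniformly from $[0,\delta)$. Fix an environment, a copy, a round $t$ and the offsets of earlier rounds. Then $\psi$ is a fixed function. The distance from $w_0$ to the nearest grid point on its left is uniform in $[0,\delta)$.

By (7), the score difference between the two grid points adjacent to $w_0$ is monotone in this distance, with slope of magnitude at least $1.4G$. Every other grid point loses to one of these two by at least $0.7G\delta$. So the winning margin is below $2\delta\sqrt G$ with probability $O(G^{-1/2})=O(n^{-1/8})$. The same bound holds for the event that this happens in some round, and these events are independent across copies.

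Take an $n^{-13}$-net of the environments, of size $O(n^{13B})$. The probability that some net point has $b$ such copies in one machine is $O(n^{13B-b/8})$, which tends to $0$. Fix offsets for which this does not happen.

Now compare any environment with its nearest net point. As long as both runs select the same grid points, each round multiplies the discrepancy in states and scores by $O(G)$. The discrepancy therefore stays below $O(G^Rn^{-13})=O(n^{-3/2})$, which is much smaller than $\delta\sqrt G$. By induction over rounds, a copy with all margins at least $2\delta\sqrt G$ at the net point selects the same grid points in the given environment, and is good there. ∎

### B.5 Reading Out the Answer

Consider a good copy. After the last spread layer, its grid pairs carry $s_R/2=\delta/4$ if the round-0 relays carried $s_0$. Otherwise they are silent.

The last magnify layer has scale $1/\delta$. Consider the set of $v$ values on the live grid positions of both blocks. Since $\lambda(Y(w))$ has derivative $1+o(1)$, this set is within $o(1)$ in Hausdorff distance of
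$$\tanh\!\big(\varphi+\mathbb Z+\{0,\tfrac14\}\big)\qquad\text{or}\qquad\tanh(\varphi+\mathbb Z),\tag{8}$$
respectively, for some unknown $\varphi\in[0,1)$.

Every set of the first kind has Hausdorff distance at least an absolute constant $\gamma>0$ from every set of the second kind. Indeed, one of $\varphi$ and $\varphi+\frac14$ has distance at least $\frac18$ from any given translate of $\mathbb Z$.

Let $a_1,\dots,a_I$ be a $\gamma/4$-net of $[-1,1]$. Record the distance from each $a_i$ to the set. The resulting vectors for the two kinds of sets are at least $\gamma/2$ apart in the maximum norm. Hence some continuous function into $[0,1]$ equals $1$ near all vectors of the first kind and $0$ near all vectors of the second.

The MLP of the last magnify layer writes $|v-a_i|$ into $I$ registers on the grids. In the next layer, each judge uses $I$ heads of scale $n$ on the live last-round grid positions of its copy. Head $i$ has score $-|v-a_i|$ and copies that register, so it returns the minimum up to $o(1)$.

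By universal approximation, the judges' MLP evaluates the continuous function above with error at most $1/(100b)$. Call the result a *verdict*. Up to this error and $o(1)$, every verdict lies in $[0,1]$, and good copies give the correct value.

In the final layer, the output position adds up all verdicts, with one head per judge and a single register. By Lemmas 6–8:

- if $f=1$, the machine with the live marker has at least $2b+2$ good copies, so the sum exceeds $2b+\frac32$;
- if $f=-1$, all good copies vote $0$, so the sum is below $2b-\frac32$.

The number of registers is an absolute constant $d_0$. Given $d\ge d_0+2$, we choose in turn $b$, the blueprint, a sufficiently small $\tau$, and then $\theta$ and $\rho_0$ by Lemma 5. None of these choices depends on $n$ or $f$.

We specify the last MLP in the actual coordinates. It cancels its skip connection using $y=\mathrm{ReLU}(y)-\mathrm{ReLU}(-y)$. It outputs $\mathbf o+\zeta e_z$, where $\zeta$ is the sum of verdicts minus $2b$, clipped to $[-1,1]$. Take $v_{out}=\sqrt{1+1/d+\epsilon}\;e_z$. The output then lies in $[-1,1]$, and it equals $\zeta$ when $\zeta=\pm1$.

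So the output is exactly $f$ when the last MLP and $v_{out}$ are unperturbed. The input to that MLP is bounded, and layer norm is smooth near $\mathbf o\pm e_z$. Perturbing these remaining parameters therefore changes the output by $O(\|\Delta\|)$. Shrinking $\rho_0$ gives (2), which proves (a).

### B.6 Fixed Suffixes

For (b), take $D=\mu=1$ and omit the positions of machine $-1$. The heads that would read its judges then read the sink and contribute $o(1)$.

For machine $+1$, the marker and all groups are live, so (T2) and (T3) hold exactly. Only (T1) remains, which proves the first claim.

For the second claim, take $u_0=0$ and $J=m+2$. Then $1\le j^*<J$ for every prefix, so (T1) is not needed. We still have $\Omega(1/n)\le r_j\le2$, and every bonus is $O(n^{-10})$. The suffix needs $5J+O(\sqrt n)\le6m$ positions. The rest of the proof is unchanged. ∎

## C Proof of Theorem 4

We use a quantitative form of the classical fact that gradients of convex functions are stable under uniform approximation.

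**Lemma 9.** *Let $\mathcal Q\subset\mathbb R^d$ be a cube, let $0<\eta<1$, and let $\tilde F$ be convex and $\Lambda$-Lipschitz. There is a set $E\subset\mathcal Q$ of volume $O(\eta^{1/4})$, depending only on $\tilde F$ and $\eta$, with the following property. Suppose that $F$ is convex and differentiable, and that $|F-\tilde F|\le\eta$ within distance $2$ of $\mathcal Q$. Then*
$$\|\nabla F(q')-g\|=O(\eta^{1/4})$$
*for all $q\in\mathcal Q\setminus E$, all $\|q'-q\|\le\eta$, and every subgradient $g$ of $\tilde F$ at $q$. The constants depend only on $\mathcal Q$ and $\Lambda$.*

*Proof.* Put $h=\sqrt\eta$. For a coordinate vector $e$, define
$$D^+(q)=\frac{\tilde F(q+he)-\tilde F(q)}h,\qquad D^-(q)=D^+(q-he).$$
By convexity, $\langle g,e\rangle$ lies in $[D^-(q),D^+(q)]$. Similarly, $\partial_eF(q')$ lies between the two difference quotients of $F$ at $q'$, and these are within $O(\sqrt\eta)$ of $D^\pm(q)$.

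The function $D^+-D^-$ is nonnegative. Its integral over $\mathcal Q$ cancels except on two slabs of thickness $h$, where $|D^+|\le\Lambda$. So the integral is $O(h)$. By Markov's inequality, $D^+-D^-$ exceeds $\eta^{1/4}$ only on a set of volume $O(\eta^{1/4})$. Let $E$ be the union of these sets over the $d$ coordinates. ∎

**Step 1: A surrogate with hard attention.** Fix $\ell$ and the first $n-\ell$ bits. Call the last $\ell$ positions the *window*. Because of the mask, states outside the window do not depend on its bits.

Consider a head with scale $\beta$ and a window position $i$. The head's weighted average of states is $\nabla F(K^TQy_i)$, where
$$F(q)=\frac1\beta\log\sum_{j\le i}e^{\beta\langle q,y_j\rangle}.$$
Let $F_0$ be the same expression with the sum restricted to $j\le n-\ell$. Both functions are convex. States are bounded, so their Lipschitz constants are bounded independently of $n$ and $\beta$.

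We define surrogate states $\tilde y_i$ on the window, starting from the true embeddings. Put
$$\tilde F(q)=\begin{cases}\max\Big\{F_0(q),\ \max_{n-\ell<j\le i}\langle q,\tilde y_j\rangle\Big\}&\text{if }\beta\ge\sqrt{\log n},\\[2pt] F_0(q)&\text{otherwise.}\end{cases}$$
At $\tilde q=K^TQ\tilde y_i$, the surrogate head picks the first term that attains $\tilde F(\tilde q)$. It returns that term's gradient, which is $\nabla F_0(\tilde q)$ or some $\tilde y_j$. This is a subgradient of $\tilde F$.

Value maps, MLPs and layer norms are unchanged. If $\epsilon=0$, we set $\mathrm{LN}=0$ at zero variance.

**Step 2: The surrogate is accurate.** First let $\theta$ be uniform on a cube, so that its coordinates are independent. We prove two claims by induction over layers, uniformly in the input:

- $\|y_i-\tilde y_i\|\to0$ in probability as $n\to\infty$;
- $\Pr(\|\tilde y_i\|<a)\to0$ as $a\to0$, uniformly in $n$.

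Both hold at layer $0$, the second because $e(x_i)$ has a bounded density.

For the induction step, let $q$ range over a bounded set. If $\beta\ge\sqrt{\log n}$, then
$$|F-\tilde F|\le\frac{\log(\ell+1)}\beta+O\big(\max_j\|y_j-\tilde y_j\|\big).$$
Otherwise, $0\le F-F_0\le\ell e^{O(\beta)}/(n-\ell)$. So there is a deterministic sequence $\eta_n\to0$ such that, with probability tending to $1$, both $|F-\tilde F|$ and the distance between the true and surrogate queries are at most $\eta_n$.

Condition on the lower layers and on $K$. This fixes $\tilde F$ and $\tilde y_i$, and therefore the exceptional set of Lemma 9. Suppose that $\|\tilde y_i\|$ and the least singular value of $K$ are both at least $a$. Then the randomness of $Q$ gives $\tilde q$ a density bounded in terms of $a$. Hence $\tilde q$ falls in the exceptional set with probability $O_a(\eta_n^{1/4})$.

Letting $n\to\infty$ and then $a\to0$ shows that the difference between the true and surrogate head outputs tends to $0$ in probability.

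The value maps and the MLP are Lipschitz. The MLP output bias is independent of everything added to it, and $d\ge2$. So the probability that the surrogate's input to layer norm has variance below $a$ tends to $0$ with $a$, uniformly in $n$. Away from zero variance, layer norm is Lipschitz and its output is bounded away from $0$. This completes the induction.

Convergence in measure on every cube implies convergence in probability under every distribution with a density. The states do not depend on $v_{out}$, and both they and $v_{out}$ are bounded. Under the hypothesis of (a), the surrogate output $\tilde T_\theta$ therefore satisfies
$$\sup_x\ \mathbb E_\theta\big|T_\theta(x)-\tilde T_\theta(x)\big|\to0 .\tag{9}$$

**Step 3: The surrogate has low sensitivity.** We follow Hao et al. (2022). Fix $\theta$, $n$ and the bits outside the window.

Give each window position a *description*. At layer $0$, it is $(i,x_i)$. At each later layer, it consists of the position's previous description and, for each head, either the previous description of the selected position or a symbol for $F_0$. The description determines the surrogate state. There are $\ell^{O(1)}$ possible descriptions, with an exponent depending only on $L$ and $H$.

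Whether a query prefers one candidate to another depends on at most three descriptions. Selection is a conjunction of at most $\ell$ such conditions. So, given indicators of the descriptions in one layer, those in the next layer have AND/OR/NOT circuits of constant depth and size $\ell^{O(1)}$.

Consequently, every event $\{\tilde T_\theta>a\}$ has a circuit of depth $O(L)$ and size $\ell^{O(1)}$ in the window bits. Boppana (1997) proved that a circuit of size $S$ and depth $k$ has average sensitivity $O(\log S)^{k-1}$. Integrating over the bounded range of thresholds $a$ proves the bound in (3) for $\tilde T_\theta$. Together with (9), this proves (a).

**Step 4: Sharpness.** Let $\Delta$ be uniform on the sphere of radius $\rho$. After removing $v_{out}$, the vector $\theta+\Delta$ has a density, so (a) applies. For $i>n-\ell_n$,
$$\big|\mathbb E_x[T_{\theta+\Delta}f_n]\big|\le\tfrac12\,\mathbb E_x\big|T_{\theta+\Delta}(x)-T_{\theta+\Delta}(x^{\oplus i})\big| .$$
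Average over the last $\ell$ indices, let $n\to\infty$, and then let $\ell\to\infty$. This gives $\mathbb E_\Delta|\mathbb E_x[T_{\theta+\Delta}f_n]|\to0$. Hence
$$\mathbb E_\Delta\mathbb E_x(T_{\theta+\Delta}-f_n)^2\ \ge\ 1-2\,\mathbb E_\Delta\mathbb E_x[T_{\theta+\Delta}f_n]\ =\ 1-o(1).$$
Since $T_\theta-f_n\to0$ in mean square, the triangle inequality proves (b).

If boundedly many fixed tokens are appended, include them in the window and fix the corresponding circuit inputs in Step 3. The rest is unchanged. ∎

## D Proof of Lemma 3

Let $w_j(x)$ be the largest attention weight that position $j$ receives, over all queries, heads and layers.

For one head, cover the bounded set of vectors $K^TQy_i$ by $O(\beta^d)$ cells of diameter $1/\beta$. Replacing a query by the center $q$ of its cell changes each weight by at most a constant factor. Put $Z_j=\sum_{l\le j}e^{\beta\langle q,y_l\rangle}$. From any position $i\ge j$, the query $q$ gives position $j$ weight at most $(Z_j-Z_{j-1})/Z_j$. Moreover,
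$$\sum_j\frac{Z_j-Z_{j-1}}{Z_j}\le1+\log\frac{Z_n}{Z_1}=O(\beta+\log n).$$
Therefore $\sum_jw_j(x)=O(\beta^{d+1}\log n)$.

Now fix $j<n$, and compare $x$ with $x^{\oplus j}$ at the positions other than $j$. Deleting key $j$ from a softmax changes its output by $O(w_j)$. With that key deleted, a layer is $O(\beta)$-Lipschitz in the maximum norm of the other states, since $\epsilon>0$. By induction over layers,
$$|T_\theta(x)-T_\theta(x^{\oplus j})|=O(\beta^L)\big(w_j(x)+w_j(x^{\oplus j})\big).$$
The output is bounded, so the same estimate holds for the squared difference, and the last bit contributes $O(1)$. Summing over $j$ and averaging over $x$ proves the lemma. ∎
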